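# Mirror Symmetry Determines the Regret of Cone-Flipping Corruption in Predict-then-Optimize

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor that supplies costs to a linear program is judged by its decisions, so a natural attack on its training data pushes labels across the nearest boundary of their optimality cones. We ask for which linear programs this attack changes the learned decisions. Under isotropic Gaussian label noise, the regression function of the corrupted labels preserves every optimal decision if and only if the cones are those of an orbit of a finite reflection group and the attack does not exceed an explicit strength. For all other programs we introduce the *mirror index* $k$, the smallest dimension of a face without this symmetry. At small noise level $\sigma$, an attack of strength $b$ below the threshold causes excess regret $\Theta(b^2\sigma^{k+1})$. The exponent is 3 for grid shortest paths and assignment, and 4 for spanning trees of a complete graph. For selection and ranking the excess regret is zero. Linear least squares has no such protection. Finally, we give a convex loss that recovers a linear model at the parametric rate even when every label has been minimally flipped.

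## 1 Introduction

In a predict-then-optimize pipeline, an error in a cost vector matters only if it changes the optimal vertex. Zhang, Amin and Perakis (2026) use this observation to design *cone-flipping* corruption, which moves a training label along the edge direction with the smallest normalized reduced cost. The label moves either by a fixed amount or just far enough to change its decision. In their experiments the second attack does almost no damage: on random linear programs, unweighted training has regret 0.3522, against 0.3513 with clean labels. They also find it hard to detect, and expect that a defense needs second-order influence information or outlier detection. When does flipping the decisions of the labels change the decisions of the model trained on them?

We show that the answer is a symmetry property of the feasible region. Noisy labels fall on both sides of a decision boundary, so the attack pushes them in both directions. These pushes cancel everywhere on the boundary exactly when it is a mirror for the whole collection of optimality cones. Otherwise, the damage concentrates near costs whose optimal face is asymmetric, and the dimension of that face determines its order.

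Our results (i) classify the programs on which the attack is harmless, (ii) give matching regret bounds for all other programs, (iii) show that linear least squares loses this protection even when the clean model is linear, and (iv) remove the effect of minimal flips by a change of loss, with no clean data and no detection step.

## 2 Related Work

**Decision-aware learning.** Elmachtoub and Grigas (2022) train predictors against downstream regret. Hu et al. (2022) bound regret by prediction error under a margin condition. Ziliaskopoulos et al. (2026) identify the leading quadratic term of regret as an integral over decision boundaries, and our lower bounds use the same integration across a boundary. In our setting the prediction bias on the boundaries has size $O(b\sigma)$, so an estimate from its size alone gives $O(b^2\sigma^2)$. We show that cancellation always improves this order below the threshold, and determine by how much.

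**Corrupted labels.** Kinsey et al. (2022) and Johnson-Yu et al. (2023) study attacks on decision pipelines. Both attacks considered here come from Zhang et al. (2026), whose regret theory compares upper bounds for three estimators. In binary classification, label flips with a feature-dependent probability below one half preserve the Bayes classifier (Menon et al., 2018). The analogous linear program has two vertices, and its single boundary is always a mirror. We identify every polytope on which cone flipping has this property.

**Reflections and polytopes.** Pairing a point with its mirror image to obtain a probability inequality is classical (Eaton and Perlman, 1977). Manecke and Sanyal (2020) study reflections in the walls of a normal fan. The propagation of reflections in Proposition 1(c) appears, for regular two-dimensional faces, in arXiv:2612.21008. Our contribution is the converse implication, from robustness to symmetry, and the regret exponent when symmetry fails.

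**Learning from coarse labels.** Fotakis et al. (2021) show that the Gaussian log-likelihood remains concave when each observation is replaced by its cell in a convex partition, and note that this extends to regression. Our defense uses their principle. We supply a partition whose cells the attack cannot change and which still identifies the model.

## 3 Setting

**Downstream optimization.** For a polytope $\mathcal X$, let $x^*(c)$ be a vertex minimizing $c^\top x$, with ties broken by a fixed rule. Only the projection of $c$ onto the directions of $\mathcal X$ matters, so we identify that space isometrically with $\mathbb R^d$, where $d=\dim\mathcal X\ge1$. Let $L$ be the diameter of $\mathcal X$ and $L_0$ the smallest distance between two vertices. Degenerate programs are allowed.

**Upstream predictor and data.** A feature $z$ has mean cost $\mu=\mu(z)$ and clean label $c=\mu+\sigma g$. The learner observes a possibly corrupted label $\tilde c$ and has no validation set. A policy $\hat x(z)\in\mathcal X$ has excess regret
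$$\mathcal R(\hat x)=\mathbb E\big[\mu^\top(\hat x(z)-x^*(\mu))\big].$$
This is its regret on clean test labels minus that of the best policy.

**Fitting algorithm.** We first study three fits at the population level, so that all error is due to corruption. *Unrestricted least squares* predicts $\mathbb E[\tilde c\mid z]$. *Regret minimization* minimizes $\mathbb E[\tilde c^\top\hat x(z)]$ over a class of policies. *Linear least squares* minimizes $\mathbb E\|\tilde c-\theta z\|^2$. Section 6.6 treats a finite sample.

## 4 Preliminaries

**Cones and walls.** Let $\mathcal E(x)$ be the set of unit edge directions leaving a vertex $x$. Its optimality cone is
$$\Lambda(x)=\{c:\nu^\top c\ge0\text{ for all }\nu\in\mathcal E(x)\}.$$
A *wall* is a facet of one of these cones. The union $\mathcal W$ of the walls is the set of costs with more than one optimal vertex.

**Margin and fragile direction.** For $c\in\Lambda(x)$, the reduced-cost margin is
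$$\pi(c)=\operatorname{dist}(c,\mathcal W)=\min_{\nu\in\mathcal E(x)}\nu^\top c .$$
It is 1-Lipschitz, positively homogeneous and piecewise linear. For almost every $c$ the minimum is attained at a unique *fragile direction* $\hat\delta(c)=\nabla\pi(c)$. The nearest point of $\mathcal W$ is then the *foot* $y(c)=c-\pi(c)\hat\delta(c)$. For nondegenerate programs, the edge directions are the normalized simplex directions. For degenerate programs we use true edges, so nothing depends on a choice of basis.

Since the ball of radius $\pi(\mu)$ about $\mu$ lies in its cone, every vertex $x'\ne x^*(\mu)$ satisfies
$$\mu^\top(x'-x^*(\mu))\ge L_0\,\pi(\mu).\tag{1}$$

**Faces.** A face $F$, possibly $\mathcal X$ itself, defines its own linear program. We mark its objects with a subscript $F$. Its cones, walls and margin depend only on the projection $P_Fc$ onto the span $V_F$ of its edge directions.

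## 5 Mirror index

For a unit vector $\nu$, write $R_\nu c=c-2(\nu^\top c)\nu$.

**Definition 1 (Mirror index).** A polytope is *reflective* if $R_\nu\mathcal W=\mathcal W$ for each of its edge directions $\nu$. The *mirror index* $k(\mathcal X)$ is the smallest dimension of a face that is not reflective, or $\infty$ if there is none.

Equivalently, each $R_\nu$ preserves the margin and permutes the cones. Points and segments are reflective, so $k(\mathcal X)\ge2$.

**Proposition 1 (Reflective programs).**

- (a) Every face of a reflective polytope is reflective. Thus $k(\mathcal X)=\infty$ exactly when $\mathcal X$ is reflective.
- (b) $\mathcal X$ is reflective if and only if it has the same optimality cones as the convex hull of an orbit of a finite reflection group.
- (c) For a nondegenerate program, $k(\mathcal X)=\infty$ if every two-dimensional face is equiangular, and $k(\mathcal X)=2$ otherwise.

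All proofs appear in Appendix A.

## 6 Theoretical results

### 6.1 Setting and assumptions

**(A1) Noise.** We have $\sigma>0$, and $g\sim N(0,I_d)$ is independent of $z$.

**(A2) Corruption set.** A label is corrupted with probability $\beta\in(0,1/2)$, independently of $(z,g)$.

**(A3) Attack.** A corrupted label is given by one of two rules:
$$\text{minimal: }\ \tilde c=c-\min\{\rho,(1+\varepsilon)\pi(c)\}\,\hat\delta(c),\qquad\quad \text{fixed: }\ \tilde c=c-\alpha\,\hat\delta(c).$$
Here $\rho\in(0,\infty]$ is a budget, $\varepsilon\in(0,1)$ is a slack, and $\alpha>0$.

**(A4) Mean costs (for Theorem 2).** The vector $\mu(z)$ has a continuous positive density $p(\mu)=O((1+\|\mu\|)^{-d-1})$.

### 6.2 Decomposition of the corrupted mean

We treat both attacks together by assigning each a strength and a profile.

| Attack | Strength $b$ | Profile $a(t)$ |
|---|---|---|
| Minimal | $\beta(1+\varepsilon)$ | $\min\{t,\rho/(1+\varepsilon)\}$ |
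| Fixed | $\alpha\beta\,\mathbb E\lvert g_1\rvert/\sigma$ | $\sigma/\mathbb E\lvert g_1\rvert$ |

In both cases $a$ is positive and nondecreasing on $(0,\infty)$, with $a(t)\le t+2\sigma$. The minimal attack always has $b<1$. The regression function of the observed labels is
$$h(\mu)=\mathbb E[\tilde c\mid z]=(1-b)\mu+bM(\mu),\qquad M(\mu)=\mu-\mathbb E_g\big[a(\pi(c))\hat\delta(c)\big].\tag{2}$$
The map $M$ does not depend on $\alpha$ or $\beta$.

**Lemma 1 (Symmetry preserves cones).** If $\mathcal X$ is reflective, then $M(\Lambda)\subseteq\Lambda$ for every optimality cone $\Lambda$. For the fixed attack, $M$ also preserves the interior of $\Lambda$.

**Lemma 2 (Asymmetry moves a wall).** If $\mathcal X$ is not reflective, then some wall has a unit normal $\nu$ and a relative interior point $y$ with $\nu^\top M(y)<0$.

**Lemma 3 (Localization).** Suppose $\mathcal X$ is not reflective. Let $D(\mu)$ be the distance from $\mu$ to the set of costs whose optimal face is not reflective. There is $C=C(\mathcal X)$ such that, for every cone $\Lambda$ and $\mu\in\Lambda$,
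$$\operatorname{dist}(M(\mu),\Lambda)\le C\sigma\exp\!\big(-D(\mu)^2/(C\sigma^2)\big).$$

### 6.3 Harmless corruption

Call the attack *harmless* if $x^*(\mu)$ is the unique optimal solution for $h(\mu)$ whenever $\mu\notin\mathcal W$.

**Theorem 1 (Classification).** Adopt (A1)–(A3), with any fixed values of the parameters. The attack is harmless if and only if $\mathcal X$ is reflective and $b\le1$. Otherwise it changes the decision on a nonempty open set of mean costs.

**Remark 1.** If the minimal attack is harmless for one noise level, rate, slack and budget, it is harmless for all of them. For the fixed attack, the threshold is $\alpha\beta=\sigma/\mathbb E|g_1|\approx1.253\,\sigma$ on every reflective program, in every dimension.

### 6.4 Excess regret regimes

**Theorem 2 (Regret exponent).** Adopt (A1)–(A4), fix $b_0<1<b_1$, and let $k=k(\mathcal X)$.

1. *(Below the threshold.)* If $k<\infty$, $b\le b_0$ and $\sigma$ is sufficiently small, unrestricted least squares has
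$$\mathcal R=\Theta\big(b^2\sigma^{k+1}\big).$$
The upper bound also holds for regret minimization over any class containing the optimal policy. If $k=\infty$ and $b<1$, both methods have $\mathcal R=0$ for every $\sigma$.
2. *(Above the threshold.)* For the fixed attack with $b\ge b_1$ and $\alpha\beta$ sufficiently small, unrestricted least squares has $\mathcal R=\Theta(\alpha^2\beta^2)$, whatever the value of $k$.

The constants and smallness conditions depend only on $\mathcal X,p,b_0,b_1,\rho,\varepsilon$.

**Remark 2.** Costs within $O(\sigma)$ of having a given $k$-dimensional optimal face have probability of order $\sigma^k$. If the face is asymmetric, a fraction of order $b$ of them receive a wrong decision, at a cost of order $b\sigma$ each. For the fixed attack, part 1 reads $\Theta(\alpha^2\beta^2\sigma^{k-1})$. Crossing the threshold therefore removes a factor $\sigma^{k-1}$.

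### 6.5 Linear upstream model

Far from the walls, the minimal attack can bias $h$ by order $\beta$ without changing any decision. A linear fit transfers this bias to the walls.

**Theorem 3 (Linear least squares is harmed).** Adopt (A1)–(A3) with the minimal attack. Let $q\ge d\ge2$, $z\sim N(0,I_q)$ and $\mu=\theta^\star z$. For every $\mathcal X$ and Lebesgue-almost every $\theta^\star$, there are $C,\sigma_0>0$ such that linear least squares has
$$\mathcal R\ge\beta^2/C\qquad\text{for all }\sigma\le\sigma_0\text{ and }\beta\in(0,1/2).$$

On the same labels and over the same linear class, Theorem 2 shows that regret minimization has excess regret $O(\beta^2\sigma^3)$, or zero on reflective programs.

### 6.6 Segment loss

A minimal flip with small slack changes the decision of a label but keeps its foot. We therefore fit the model using only the feet.

Let $d\ge2$, and let $c\in\Lambda(x)$ have fragile direction $\nu$ and foot $y$. Let $x'$ be the neighbor of $x$ along $\nu$. The points whose unique foot is $y$ form the segment $S(c)=\{y+t\nu:-t_-<t<t_+\}$, where
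$$t_+(y)=\min_{\omega\in\mathcal E(x)\setminus\{\nu\}}\frac{\omega^\top y}{1-\omega^\top\nu},\qquad t_-(y)=\min_{\omega\in\mathcal E(x')\setminus\{-\nu\}}\frac{\omega^\top y}{1+\omega^\top\nu}.$$
For a nondegenerate program, one simplex pivot from $x$ provides these quantities. Let $\varepsilon_{\mathcal X}$ be the infimum of $t_-/t_+$ over the relative interiors of all walls, in both orientations. Define the *segment loss*
$$\ell(\hat c,c)=-\sigma^2\log\int_{-t_-}^{t_+}\exp\!\Big(-\frac{\|y+t\nu-\hat c\|^2}{2\sigma^2}\Big)\,dt .$$

**Theorem 4 (Recovery at every corruption rate).** For $d\ge2$ we have $\varepsilon_{\mathcal X}>0$, and $\varepsilon_{\mathcal X}=1$ if $\mathcal X$ is reflective. Adopt (A1) with known $\sigma$ and $\mu=\theta^\star z$, where $\mathbb E\|z\|^2<\infty$ and $\mathbb E zz^\top\succ0$. An adversary inspects $n$ independent samples and applies minimal flips with slack at most $\varepsilon_{\mathcal X}$ to any subset, possibly all of them.

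Then $\sum_i\ell(\theta z_i,\tilde c_i)$ is convex in $\theta$ and almost surely equals the same objective on the clean labels. For each $\eta\in(0,1)$, with probability at least $1-\eta-o(1)$ as $n\to\infty$, its minimizer satisfies
$$\|\hat\theta-\theta^\star\|_F\le\frac{2\sigma}{\kappa}\sqrt{\frac{d\,\mathbb E\|z\|^2}{\eta n}},\qquad \kappa=\min_{\|\Delta\|_F=1}\mathbb E\big\|(I-\hat\delta(c)\hat\delta(c)^\top)\Delta z\big\|^2>0 .$$

## 7 Results for standard programs

**Proposition 2 (Mirror indices).** The mirror indices in the following table hold. Moreover, every integer $k\ge2$ is the mirror index of some polytope.

| Downstream problem | $k$ | Excess regret of $h$, minimal attack |
|---|---|---|
| Box constraints, choosing $j$ of $N$ items, ranking (permutohedron) | $\infty$ | $0$ |
| Shortest path on a directed grid with at least $2\times3$ nodes | 2 | $\Theta(\beta^2\sigma^3)$ |
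| $N\times N$ assignment, $N\ge3$ | 2 | $\Theta(\beta^2\sigma^3)$ |
| Minimum-cost basis of a direct sum of uniform matroids | $\infty$ | $0$ |
| Minimum-cost basis of any other matroid, including spanning trees of $K_N$, $N\ge4$ | 3 | $\Theta(\beta^2\sigma^4)$ |

The last column follows from Theorem 2. Shortest path and assignment polytopes have triangular faces with unequal sides. In a matroid polytope every two-dimensional face is reflective, and the first obstruction is a square pyramid. By Proposition 1(c), a finite exponent above 3 requires a degenerate program.

## 8 Conclusion

The effect of cone flipping on unrestricted least squares is governed by one integer attached to the feasible region. Reflective programs suffer no damage up to a sharp threshold, and all others suffer regret of order $b^2\sigma^{k+1}$ below it. Linear least squares forfeits this cancellation, while the segment loss removes minimal flips altogether.

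The analysis uses isotropic Gaussian noise and attacks along the most fragile edge. Theorems 1–3 concern population fits, and their constants depend on the polytope. The segment loss needs the noise level and does not cover the fixed attack. Correlated noise and the transition as $b\to1$ remain open.

## A Technical appendices

Constants $C$ may change between lines. Put $A(t)=\int_0^ta(s)\,ds$ and $f=A\circ\pi$. The function $f$ is locally Lipschitz, grows at most quadratically, and has gradient $a(\pi)\hat\delta$ almost everywhere. For a face $F$, the map $M_F$ acts as the identity on the $V_F^\perp$ component, so Lemmas 1 and 2 apply to $F$ within $V_F$.

### A.1 Proof of Proposition 1

**(a)** Let $\mu_0$ have optimal face $F$, and let $\nu$ be an edge direction of $F$. Then $\mu_0\in V_F^\perp$, so $R_\nu\mu_0=\mu_0$. The sets $\mathcal W$ and $\mathcal W_F$ agree in a ball about $\mu_0$, so $R_\nu$ preserves $\mathcal W_F$ in that ball. Since $\mathcal W_F$ is invariant under translation by $\mu_0$ and under positive scaling, $R_\nu$ preserves it everywhere.

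**(b)** Suppose $\mathcal X$ is reflective. The group generated by the $R_\nu$ permutes the unit wall normals, a finite spanning set, so it is finite. Each wall reflection exchanges the two cones sharing that wall. The graph of $\mathcal X$ is connected, so the group is transitive on cones. In particular, all cones are congruent.

The points $u_\Lambda=-\mathbb E[g\mid g\in\Lambda]$ therefore form one orbit. If $c\notin\Lambda$, choose an inner normal $\nu$ of $\Lambda$ with $\nu^\top c<0$. Then
$$c^\top(R_\nu u_\Lambda-u_\Lambda)=-2(\nu^\top u_\Lambda)(\nu^\top c)<0 .$$
Thus $u_\Lambda$ can minimize $c^\top u$ over the orbit only when $c\in\Lambda$. It is consequently the unique minimizer on the interior of $\Lambda$, and the two collections of cones agree.

Conversely, take an orbit of a finite reflection group and a cost $c$ in an open chamber. If $u$ is a minimizer, the same identity gives $(\nu^\top u)(\nu^\top c)\le0$ for every mirror normal $\nu$. So $-u$ lies in the closure of that chamber. A closed chamber contains exactly one point of each orbit (Humphreys, 1990, Section 1.12), so the minimizer is unique. Every wall thus lies in a mirror. Its reflection belongs to the group and permutes the cones.

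**(c)** A reflective polygon has congruent cones, so it is equiangular. It remains to show that a nondegenerate $\mathcal X$ with equiangular two-dimensional faces is reflective.

Let $x'$ be adjacent to $x$ along $\nu$. By nondegeneracy, each other $\omega\in\mathcal E(x)$ spans a two-dimensional face with $\nu$. This face has equal angles at $x$ and $x'$, so its other edge at $x'$ has direction $R_\nu\omega$. Both vertices have $d$ edges, and hence $\Lambda(x')=R_\nu\Lambda(x)$.

The neighbors of every cone are therefore its mirror images in its facets. An isometry taking one cone to a cone must take its neighbors to cones, and by connectivity it permutes all cones. This applies to each $R_\nu$. ∎

### A.2 Proof of Lemma 1

Let $\nu$ be an inner normal of $\Lambda$, let $R=R_\nu$, and let $\mu\in\Lambda$. Since $\pi\circ R=\pi$, we have $\hat\delta(Rc)=R\hat\delta(c)$ almost everywhere.

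**Minimal attack.** The point $T(c)=c-a(\pi(c))\hat\delta(c)$ lies between $c$ and $y(c)$. If $\nu^\top c>0$, then $\nu^\top y(c)\ge0$, since otherwise $Ry(c)$ would be a closer wall point. Hence $\nu^\top T(c)\ge0$ on this halfspace. With $\phi$ the density of $\sigma g$, pairing $c$ with $Rc$ gives
$$\nu^\top M(\mu)=\int_{\nu^\top c>0}\nu^\top T(c)\,\big[\phi(c-\mu)-\phi(Rc-\mu)\big]\,dc\ge0 .$$

**Fixed attack.** Write $\mu=y+t\nu$ with $y\perp\nu$, and set $G(t)=\mathbb E[\nu^\top\hat\delta(y+t\nu+\sigma g)]$. Symmetry gives $G(0)=0$. Differentiating the Gaussian density gives
$$G'(t)=\sigma^{-1}\mathbb E\big[(\nu^\top g)\,\nu^\top\hat\delta(y+t\nu+\sigma g)\big]\le\mathbb E|g_1|/\sigma .$$
Equality requires $\nu^\top\hat\delta(c)=\operatorname{sign}(\nu^\top c-t)$ almost everywhere, which holds for at most one $t$. Thus $\nu^\top M(\mu)=t-\sigma G(t)/\mathbb E|g_1|$ is zero for $t=0$ and positive for $t>0$. ∎

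### A.3 Proof of Lemma 2

Here $d\ge2$. Suppose $\nu^\top M$ vanishes on the relative interior of a wall with normal $\nu$. We show that $\pi\circ R_\nu=\pi$. The lemma follows by contraposition and a choice of sign for $\nu$.

**Step 1: remove the smoothing along the wall.** For $y\in\nu^\perp$, define $Q(y)=\mathbb E[g_1f(y+\sigma g_1\nu)]$. Gaussian integration by parts gives
$$\nu^\top M(y)=-\sigma^{-1}\,\mathbb E\,Q(y+\sigma g'),$$
where $g'$ is standard Gaussian in $\nu^\perp$. The right side is real analytic on $\nu^\perp$ and vanishes on an open subset, so it vanishes identically. The function $Q$ is continuous with polynomial growth, and the Fourier transform of a Gaussian has no zeros. Taking Fourier transforms of tempered distributions shows that $Q\equiv0$.

**Step 2: rescale.** Fix $y\in\nu^\perp$ and let $\pi_\pm(t)=\pi(y\pm t\nu)$. By homogeneity, the identity $Q(\lambda y)=0$ becomes
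$$\int_0^\infty t\,e^{-\lambda^2t^2/(2\sigma^2)}\big[A(\lambda\pi_+(t))-A(\lambda\pi_-(t))\big]\,dt=0\qquad(\lambda>0).\tag{3}$$

**Step 3: consider the first disagreement.** The functions $\pi_\pm$ are piecewise linear and agree at zero. If they differ, then after possibly exchanging them there are $0\le t_0<t_3$ with $\pi_+=\pi_-$ on $[0,t_0]$ and $\pi_+>\pi_-$ on $(t_0,t_3]$.

Choose $t_0<t_1<t_2<t_3$, and let $\zeta>0$ be the minimum of $\pi_+-\pi_-$ on $[t_1,t_2]$. Since $A$ is convex and increasing with $A(0)=0$, the bracket in (3) is at least $A(\zeta)>0$ there for $\lambda\ge1$. The integral over $[0,t_3]$ is therefore at least $C^{-1}e^{-\lambda^2t_2^2/(2\sigma^2)}$. By quadratic growth, the remainder has absolute value at most $C\lambda^2e^{-\lambda^2t_3^2/(2\sigma^2)}$. For large $\lambda$ this contradicts (3). Hence $\pi_+=\pi_-$ for every $y$. ∎

### A.4 Proof of Lemma 3

We first compare a program with one of its faces.

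**Lemma 4 (Local comparison).** Suppose $\mathcal X$ and a face $F$ have the same optimal vertices at every point of the closed ball $B(\mu,r)$, and $\pi(\mu)\le r/4$. Then $\pi_F(\mu)=\pi(\mu)$ and
$$\|M(\mu)-M_F(\mu)\|\le C\sigma e^{-r^2/(C\sigma^2)},$$
where $C$ depends only on $d$.

*Proof.* The two sets of walls agree in the ball, which gives the first claim. If $\|c-\mu\|\le r/4$, both margins of $c$ are at most $r/2$. Both feet then lie in the ball, so the integrands in (2) agree almost everywhere. If $\sigma\|g\|>r/4$, both margins are at most $2\sigma\|g\|$, so each integrand has norm at most $2\sigma(\|g\|+1)$. The Gaussian tail bound finishes the proof. ∎

**Step 1: costs far from every wall.** For $\mu\in\Lambda$, we claim that
$$\operatorname{dist}(M(\mu),\Lambda)\le C\sigma e^{-\pi(\mu)^2/(C\sigma^2)}.\tag{4}$$
For the fixed attack, $\|M(\mu)-\mu\|\le2\sigma$. The distance is thus at most $2\sigma$, and is zero when $\pi(\mu)\ge2\sigma$.

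For the minimal attack, $T(c)\in\Lambda$ whenever $c\in\Lambda$. If $c\notin\Lambda$, the segment from $\mu$ to $c$ meets a wall. Then $\pi(\mu),\pi(c)\le\sigma\|g\|$, and so $\|T(c)-\mu\|\le2\sigma\|g\|$. By convexity of the distance to $\Lambda$,
$$\operatorname{dist}(M(\mu),\Lambda)\le2\sigma\,\mathbb E\big[\|g\|\mathbf 1\{\sigma\|g\|\ge\pi(\mu)\}\big],$$
which proves (4).

**Step 2: find a reflective face.** Hoffman (1952) bounds the distance to a nonempty polyhedron by a constant times the largest constraint violation. There are finitely many families of optimality cones, and each has the origin in its intersection. Hence one constant $H$ satisfies
$$\operatorname{dist}\Big(\mu,\bigcap_i\Lambda_i\Big)\le H\max_i\operatorname{dist}(\mu,\Lambda_i)$$
for all such families. Put $r=D(\mu)/(2H)$. If $r\le4\sigma\sqrt d$ or $\pi(\mu)>r/4$, the lemma follows from (4). Assume neither holds.

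The cones meeting $B(\mu,r)$ have a common point within distance $Hr<D(\mu)$ of $\mu$. The optimal face $F$ of that point is reflective and contains every vertex that is optimal somewhere in the ball. Thus Lemma 4 applies.

**Step 3: apply symmetry.** Write $\Lambda=\Lambda(x)$. Lemma 1 gives $M_F(\mu)\in\Lambda_F(x)$. Also,
$$\|M_F(\mu)-\mu\|\le\pi(\mu)+\sigma\sqrt d+2\sigma<r.$$
The two programs agree in this ball, so $M_F(\mu)\in\Lambda(x)$. Lemma 4 now gives the bound. ∎

### A.5 Proof of Theorem 1

If $\mathcal X$ is reflective and $b\le1$, Lemma 1 and (2) show that $h$ preserves the interior of every cone. The case $b=1$ arises only for the fixed attack.

If $\mathcal X$ is not reflective, take $y,\nu$ from Lemma 2. Then $\nu^\top h(y)<0$. By continuity, $\nu^\top h(\mu)<0$ for all nearby $\mu$. Those with $\nu^\top\mu>0$ have $\nu\in\mathcal E(x^*(\mu))$, so their decision changes.

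Finally, suppose $b>1$, so that the attack is fixed. Let $F$ be an edge with direction $\nu$, and put $\psi(s)=(2\Phi(s)-1)/\mathbb E|g_1|$, where $\Phi$ is the normal distribution function. On $[0,\infty)$ this function is increasing and concave, with $\psi(0)=0$ and $\psi'(0)=1$. For $y\perp\nu$,
$$\nu^\top h_F(y+t\nu)=t-b\sigma\psi(t/\sigma).\tag{5}$$
Fix $t>0$ small enough to make this negative. Take $y_0$ in the relative interior of the wall of $\mathcal X$ corresponding to $F$. By Lemma 4, $\nu^\top h(\lambda y_0+t\nu)$ tends to (5) as $\lambda\to\infty$. For large $\lambda$, the decision therefore changes in a neighborhood of $\lambda y_0+t\nu$. ∎

### A.6 Proof of Theorem 2

**Step 1: upper bound below the threshold.** Write $x^*=x^*(\mu)$ and $\Lambda=\Lambda(x^*)$. Both methods return a policy with $\mathbb E[h^\top(\hat x-x^*)]\le0$. Put $s=(1-b)/2$ and $v=s\mu+bM(\mu)$, so that $h=s\mu+v$. Then
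$$s\,\mathcal R\le\mathbb E[v^\top(x^*-\hat x)]\le L\,\mathbb E\operatorname{dist}(v,\Lambda).$$
If $k=\infty$, the right side is zero by Lemma 1.

Otherwise let $e=\operatorname{dist}(M(\mu),\Lambda)$. Since $\Lambda$ is a convex cone containing $B(s\mu,s\pi(\mu))$,
$$\operatorname{dist}(v,\Lambda)\le be\,\mathbf 1\{s\pi(\mu)<be\}.$$
Costs with optimal face $F$ lie in $V_F^\perp$, so $D(\mu)\ge\min_F\|P_F\mu\|$ over nonreflective faces. Lemma 3 gives
$$\mathcal R\le Cb\sigma\sum_{F,\nu}\mathbb E\Big[e^{-\|P_F\mu\|^2/(C\sigma^2)}\mathbf 1\{|\nu^\top\mu|\le Cb\sigma\}\Big],$$
where $F$ ranges over nonreflective faces and $\nu$ over edge directions of $\mathcal X$. By (A4), every surjective linear image of $\mu$ has a bounded density. Each expectation is therefore at most $Cb\sigma^{\dim F}$ if $\nu\in V_F$, and at most $Cb\sigma^{\dim F+1}$ otherwise. For $\sigma\le1$ we obtain $\mathcal R\le Cb^2\sigma^{k+1}$.

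**Step 2: lower bound below the threshold.** Choose a nonreflective face $F$ of dimension $k$. Let $M_F^1$ be its map (2) on $V_F$ at noise level one, with $\rho=\infty$ for the minimal attack. Lemma 2 provides a wall normal $\nu$, a constant $\gamma>0$, and a ball $U\subset V_F$ centered at a relative interior point of that wall, such that
$$\nu^\top M_F^1(u)\le-2\gamma,\qquad\pi_F(u)=|\nu^\top u|\qquad(u\in U).$$

Choose a compact ball $K\subset V_F^\perp$ of costs whose optimal face is $F$. When $F=\mathcal X$, take $K=\{0\}$. The programs $\mathcal X$ and $F$ have the same optimal vertices in a fixed neighborhood of $K$. For $\mu=\mu_0+\sigma u$, uniformly over $\mu_0\in K$ and $u\in U$, we have
$$M(\mu)=M_F(\mu)+o(\sigma)=\mu_0+\sigma M_F^1(u)+o(\sigma).$$
The first equality is Lemma 4. The second follows by scaling, since removing the budget changes $M_F$ by at most $\mathbb E[\pi_F(c)\mathbf 1\{\pi_F(c)>\rho/2\}]=o(\sigma)$.

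Thus, for small $\sigma$, we have $\nu^\top M(\mu)\le-\gamma\sigma$ and $\pi(\mu)=\sigma|\nu^\top u|$. Whenever $0<\nu^\top u<b\gamma$, it follows that $\nu^\top h(\mu)<0$ and the decision changes. The density $p$ is bounded below on compact sets, so (1) yields
$$\mathcal R\ge C^{-1}\sigma^k\int_U\sigma\,\nu^\top u\;\mathbf 1\{0<\nu^\top u<b\gamma\}\,du\ge C^{-1}b^2\sigma^{k+1}.$$

**Step 3: above the threshold.** Since $\|h(\mu)-\mu\|\le\alpha\beta$,
$$\mathcal R\le L\alpha\beta\,\Pr(\pi(\mu)\le\alpha\beta)\le C\alpha^2\beta^2.$$

For the lower bound, use $\psi'(0)=1$ to choose $s_1,\zeta>0$ with $b_1\psi(s_1)\ge(1+\zeta)s_1$. Set $t_1=b\sigma s_1/b_1$. This is a constant multiple of $\alpha\beta$, and $t_1\ge\sigma s_1$. Monotonicity gives $b\sigma\psi(t_1/\sigma)\ge(1+\zeta)t_1$. By concavity, (5) is then at most $-\zeta t$ on $[0,t_1]$.

Let $y$ range over a compact ball in the relative interior of a wall with normal $\nu$. For small $\alpha\beta$, Lemma 4 gives
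$$\nu^\top h(y+t\nu)\le-\zeta t+Cb\sigma e^{-1/(C\sigma^2)}\qquad(0\le t\le t_1).$$
Since $\sigma\le b\sigma\le\alpha\beta$, this is negative on $[t_1/2,t_1]$ once $\alpha\beta$ is small enough. Integrating (1) over this slab gives $\mathcal R\ge t_1^2/C$. ∎

### A.7 Proof of Theorem 3

**Step 1: the fitted model.** Let $\Sigma=\theta^\star\theta^{\star\top}+\sigma^2I$, and let $\phi_\Sigma$ be the density of $N(0,\Sigma)$. Since $\mathbb E[z\mid c]=\theta^{\star\top}\Sigma^{-1}c$, the fitted parameter is
$$\mathbb E[\tilde cz^\top]=(I-bJ(\Sigma))\theta^\star,\qquad J(\Sigma)=\mathbb E[\nabla f(c)c^\top]\Sigma^{-1}=\int f\,\nabla^2\phi_\Sigma .$$
The matrix $J$ is real analytic on positive definite matrices.

Each cone has at least two facets and a connected interior. There is therefore an interior point $c_0$ at which two distinct edge directions $\nu,\nu'$ attain the margin. Edges at a vertex are not parallel, so $w=\nu'-(\nu^\top\nu')\nu$ is nonzero.

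**Step 2: the function $\nu^\top J(\Sigma)w$ is not identically zero.** Suppose it is, and put $f_e(c)=f(c)+f(-c)$. The even tempered distribution $\partial_\nu\partial_wf_e$ then annihilates $e^{-c^\top Pc/2}$ for every $P\succ0$. Differentiating in $P$ at $I$ shows that it annihilates all even Hermite functions. It annihilates the odd ones by parity, so it is zero. Hence
$$f_e(c-t\nu-tw)-f_e(c-t\nu)-f_e(c-tw)+f_e(c)=0\qquad\text{for all }c,t.\tag{6}$$

Off the walls, the one-sided directional derivative of $f$ is $f'(c;u)=a(\pi(c))\min_\omega\omega^\top u$, where $\omega$ ranges over the directions attaining the margin. On the walls it is zero, because $0\le f\le\pi^2/2$. So both $f'(c_0;u)$ and $f'(-c_0;-u)$ are superadditive in $u$. By (6) their sum is additive on the pair $-\nu,-w$, and therefore each is. At $c_0$ this says
$$\min_\omega\omega^\top(-\nu-w)=\min_\omega\omega^\top(-\nu)+\min_\omega\omega^\top(-w).$$
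A single $\omega$ must attain both minima on the right. Only $\nu$ attains the first. It does not attain the second, since $\nu^\top w=0<\nu'^\top w$. This is a contradiction.

**Step 3: a wall moves.** A nonzero analytic function has a null zero set. For $q\ge d$, the map $\theta\mapsto\theta\theta^\top$ sends a standard Gaussian matrix to a Wishart matrix, which has a density. Thus, for almost every $\theta^\star$, the matrix $J_0=J(\theta^\star\theta^{\star\top})$ is defined and has $\nu^\top J_0w\ne0$.

A wall with normal $\nu$ spans $\nu^\perp$, which contains $w$. It therefore has a relative interior point $y$ with $\nu^\top J_0y\ne0$. Orient $\nu$ to make this positive. By continuity there are $\gamma>0$ and a ball about $y$ on which $\pi(\mu)=|\nu^\top\mu|$ and $\nu^\top J(\Sigma)\mu\ge\gamma$ for all small $\sigma$. In this ball, the prediction $(I-bJ(\Sigma))\mu$ gives a wrong decision whenever $0<\nu^\top\mu<b\gamma$. Integrating (1) gives $\mathcal R\ge b^2/C\ge\beta^2/C$. ∎

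### A.8 Proof of Theorem 4

**Step 1: the admissible slack is positive.** On a wall $W$, the function $t_-$ is nonnegative, concave and homogeneous, hence superadditive. It is positive in the relative interior. Fix a unit vector $y_0$ there, and let $s$ be the distance from $y\in W$ to the relative boundary of $W$. Then $y-sy_0\in W$, so $t_-(y)\ge s\,t_-(y_0)$.

Some $\omega\in\mathcal E(x)\setminus\{\nu\}$ is orthogonal to the nearest boundary point, so $t_+(y)\le s/(1-\omega^\top\nu)$. There are finitely many walls and directions, and thus $\varepsilon_{\mathcal X}>0$. For a reflective program, $t_-=t_+$.

**Step 2: invariance.** Almost surely each clean label has a unique foot and satisfies $0<\pi(c)<t_+$. Its corrupted version is $y+t\nu$ with
$$-t_-\le-\varepsilon_{\mathcal X}t_+<-\varepsilon_{\mathcal X}\pi(c)\le t\le\pi(c).$$
Hence $S(\tilde c)=S(c)$, and the loss is unchanged.

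**Step 3: curvature.** Let $\xi$ have density proportional to $\exp(-\|\xi-\hat c\|^2/(2\sigma^2))$ on $S(c)$. Differentiation in $\hat c$ gives
$$\nabla\ell=\hat c-\mathbb E\xi,\qquad\nabla^2\ell=I-\sigma^{-2}\operatorname{Var}(\nu^\top\xi)\,\nu\nu^\top\succeq I-\nu\nu^\top,$$
because truncating a normal variable to an interval does not increase its variance. In particular, the loss is convex.

If $\kappa=0$, some $\Delta\ne0$ has $\Delta z$ parallel to $\hat\delta(c)$ almost surely. Given $z$, the fragile direction takes two nonparallel values with positive probability. This forces $\Delta z=0$ almost surely, contrary to $\mathbb Ezz^\top\succ0$. So $\kappa>0$.

The lower bound on the Hessian does not depend on $\theta$. By the law of large numbers, the average loss is globally $\kappa/2$-strongly convex with probability $1-o(1)$.

**Step 4: the gradient at the truth.** On the costs whose foot lies in a given wall, $(y,t)$ are orthogonal coordinates. The law of $c$ given $z$ and $S(c)$ is therefore the law of $\xi$ at $\hat c=\mu$. The gradient of one summand at $\theta^\star$ is
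$$-\sigma\,\mathbb E[g\mid z,S(c)]\,z^\top .$$
It has mean zero and second moment at most $\sigma^2d\,\mathbb E\|z\|^2$. By independence and Markov's inequality, the average gradient has norm at most $\sigma\sqrt{d\,\mathbb E\|z\|^2/(\eta n)}$ with probability at least $1-\eta$. Strong convexity bounds $\|\hat\theta-\theta^\star\|_F$ by $2/\kappa$ times this norm. ∎

### A.9 Proof of Proposition 2

**Reflective cases.** A box has the cones of a cube, whose vertices are an orbit under sign changes. The vertices for selection and ranking are orbits under coordinate permutations. Those for a direct sum of uniform matroids are an orbit under a product of symmetric groups. Proposition 1(b) applies in each case.

**Shortest path and assignment.** Restrict the paths to a $2\times3$ subgrid at the source, followed by a fixed path to the sink. This defines a triangular face with squared side lengths $4,4,6$. For assignment, allow only entries used by the identity, the transposition $(12)$ or the cycle $(123)$. No other permutation is supported on these entries, and the squared side lengths are again $4,4,6$. Neither triangle is equiangular, so $k=2$.

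**Matroids.** Every edge of a base polytope is a translate of some $e_i-e_j$ (Gelfand et al., 1987), so its triangular faces are equilateral. A polygon with $0/1$ vertices projects injectively onto two coordinates. If it is not a triangle, it is therefore a parallelogram inscribed in a circle, which is a rectangle. Thus $k\ge3$.

Suppose the transposition $(ij)$ preserves the matroid for every edge direction $e_i-e_j$. These transpositions generate a product of symmetric groups that is transitive on bases, so the matroid is a direct sum of uniform matroids.

For any other matroid, there are elements $i,j$ and sets $B,B'$ avoiding both, such that $B+i$, $B+j$ and $B'+i$ are bases but $B'+j$ is not. The face $\{x_i=1,x_j=0\}$ has a connected graph, so we may choose $B=I+u$ and $B'=I+v$ to differ in one element.

Fix the coordinates in $I$ at one, and all others outside $\{i,j,u,v\}$ at zero. The resulting face is the base polytope of a rank-two matroid in which $ui,uj,vi$ are bases and $vj$ is not. Thus $v$ and $j$ are parallel, so $ij$ and $uv$ are also bases. The face is the convex hull of five vertices of an octahedron, a square pyramid. Its vertices have different degrees, so its cones are not all congruent. Hence $k=3$. The graphic matroid of $K_N$ is connected and not uniform for $N\ge4$, so it falls under this case.

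**Every index occurs.** For $k\ge3$, take $\operatorname{conv}\{\pm e_1,\dots,\pm e_{k-1},e_k\}$. Its facets are regular simplices and one regular cross-polytope, all of which are reflective. The vertex $e_k$ has $2k-2$ neighbors and every other vertex has $2k-3$, so the polytope itself is not reflective. Its mirror index is $k$. ∎
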